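\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Strongly $\chi^2$-Private Data Disclosure\\ at Every Leakage Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest mutual information that can be disclosed about useful data when every output letter must leak at most $\epsilon^2$, in $\chi^2$-divergence, about correlated private data. For an invertible leakage matrix, Zamani, Oechtering and Skoglund found the leading term of this optimum as $\epsilon\to0$. We remove both assumptions. For every finite source and every $\epsilon>0$, a reverse water-filling formula determines the optimum within $\log(1+\epsilon^{-2})+5/4$ nats, whatever the alphabet sizes, and an explicit mechanism attains the lower bound. This gap is optimal up to an absolute additive constant: narrowing it further is NP-hard, even for invertible leakage matrices. For small leakage we replace the approximation by the exact optimum and the unique optimal mechanism, on an explicit interval of $\epsilon$, provided that the largest singular value is simple. In an extension to memoryless sources, we obtain the optimal disclosure rate and, for slowly growing leakage, the total utility up to a vanishing error.
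\end{abstract}

\section{Introduction}
A data release that is harmless on average may still contain individual outcomes that reveal a secret. Per-letter privacy criteria exclude such outcomes. To use these criteria for large records, one needs design rules that stay accurate when the alphabets grow and the permitted leakage is held fixed.

The trade-off between privacy and utility has a long history in information theory. In \cite{yamamoto}, a source is encoded while a correlated source is kept secret. In \cite{funnel}, both privacy and utility are measured by mutual information, and in \cite{bruno} the resulting privacy funnel is proved to be NP-hard. In \cite{perfect}, the case of zero leakage is expressed as a linear program over the vertices of a polytope. In \cite{wang}, bounds are derived with $\chi^2$-information in both roles.

Our starting point is the work of Zamani, Oechtering and Skoglund \cite{source}. There, $I(U;Y)$ is maximized under the Markov chain $X-Y-U$ and the constraint $\chi^2(P_{X|U=u}\|P_X)\le\epsilon^2$ for all $u$. For a fixed source with square invertible $P_{X|Y}$, the main result \cite[Th.~1 and Cor.~2]{source} gives the optimum as
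\begin{align}\label{old}
g(\epsilon)=\tfrac12\sigma_{\max}^2(W)\,\epsilon^2+o(\epsilon^2),\qquad W=[\sqrt{P_Y}^{-1}]P_{X|Y}^{-1}[\sqrt{P_X}].
\end{align}
The leading term is achieved by a uniform binary $U$ built from the principal right singular vector of $W$.

Several later works develop this result. In \cite{noninv}, leakage matrices of full row rank are treated under a per-letter $\ell_1$ criterion, through a linear program that approximates the problem for small leakage. Bounds for per-letter $\ell_1$ criteria are given in \cite{bounds}. In \cite{multi} and \cite{sparse}, the local approximation is applied to letter-dependent budgets and to sparse leakage. Most recently, \cite{lift} solves the problem exactly on an explicit range of $\epsilon$ after replacing the utility $I(U;Y)$ by $\chi^2$-information, which makes the objective quadratic. Its comparison of the two utilities \cite[Eq.~(1)]{lift} bounds the remainder in \eqref{old} by $O(\epsilon^3)$.

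Formula \eqref{old} and its refinements describe a regime in which less than one bit is disclosed. For a record with $n$ independent entries, this regime can require $\epsilon$ to be exponentially small in $n$. To our knowledge, no estimate of $g(\epsilon)$ with an error independent of the source was available, and the optimal mechanism for the mutual information utility had not been identified beyond binary $Y$.

The closest work outside this line is that of Yu and Tan \cite{yutan} on R\'enyi resolvability. They find the smallest rate of a codebook whose channel output approximates a product distribution in R\'enyi divergence. Their rate for order two reappears in Section~\ref{sec:ext}, and our converse is a variable-rate analogue of their one-shot converse \cite[Lemma~2]{yutan}. Achievability needs a different argument here, because all of $P_Y$ must be split, in one shot, into posteriors that each meet the constraint. For this we use unbiased iterated rounding, as in \cite{beck,cube,bansal}. Moving orthogonally to the current error and charging its growth to the remaining variance are familiar ideas in discrepancy theory, for which \cite{survey} is a general reference. We use them to control the entropy of the posteriors.

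Our contributions are the following.\\
\textbf{(i)} For every $P_{XY}$ and every $\epsilon>0$, we determine $g(\epsilon)$ within $\log(1+\epsilon^{-2})+5/4$ nats and construct a mechanism with this guarantee (Theorem~\ref{th:all}).\\
\textbf{(ii)} We show that, unless $\mathrm{P}=\mathrm{NP}$, no efficiently computable bounds improve this gap by more than an absolute constant (Theorem~\ref{th:hard}).\\
\textbf{(iii)} In the setting of \cite{source}, with a simple largest singular value, we solve the problem exactly on an explicit interval of $\epsilon$ (Theorem~\ref{th:exact}). The remainder in \eqref{old} is then of order exactly $\epsilon^4$, and we compute its coefficient.\\
\textbf{(iv)} We give examples on the tightness of these results in Section~\ref{sec:disc}, and we treat memoryless sources in Section~\ref{sec:ext}.\\
Section~\ref{sec:con} contains concluding remarks.

\section{System Model and Problem Formulation}
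The private data $X$ and the useful data $Y$ take values in finite sets $\mathcal X$ and $\mathcal Y$, and both marginals have full support. No condition is placed on the size or rank of the leakage matrix $P_{X|Y}$ unless it is stated. Logarithms are natural, $[a]$ is the diagonal matrix with diagonal $a$, and $t^{\pm}=\max\{\pm t,0\}$. We write $p=P_Y$.

\begin{definition}[\cite{source}]
A mechanism $P_{U|Y}$ with finite output alphabet and Markov chain $X-Y-U$ satisfies the \emph{strong $\chi^2$-privacy criterion} at level $\epsilon$ if $\chi^2(P_{X|U=u}\|P_X)\le\epsilon^2$ for every $u$ of positive probability. We call such a mechanism \emph{feasible}.
\end{definition}

It is convenient to describe a mechanism by its posteriors $q^u=P_{Y|U=u}$. They satisfy $\sum_uP_U(u)q^u=p$. Conversely, every such decomposition of $p$ comes from the kernel $P_{U|Y}(u|y)=P_U(u)q^u_y/p_y$. With $A=[\sqrt{P_X}^{-1}]P_{X|Y}$, the leakage of a posterior $q$ is
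\begin{align}\label{leak}
\Lambda(q)=\chi^2(P_{X|Y}q\,\|P_X)=\|A(q-p)\|^2=\|Aq\|^2-1 .
\end{align}
The design problem is therefore
\begin{subequations}\label{problem}
\begin{align}
g(\epsilon)=\sup\ \ &\sum_uP_U(u)D(q^u\|p),\\
\text{subject to:}\ \ &\sum_uP_U(u)q^u=p,\\
&\Lambda(q^u)\le\epsilon^2\quad\text{for all }u.\label{strong}
\end{align}
\end{subequations}
We write $\bar g(\epsilon)$ for the value when \eqref{strong} is relaxed to the average criterion $\E\Lambda(q^U)\le\epsilon^2$ of \cite{wang}. Clearly $g\le\bar g$.

Our general bounds use the leakage matrix only through the squared column norms of $A$,
\begin{align}
K_y=\sum_x\frac{P_{X|Y}(x|y)^2}{P_X(x)}=1+\chi^2(P_{X|Y=y}\|P_X)\ge1 .
\end{align}

\begin{definition}
If $\E K_Y>1+\epsilon^2$, let $\nu$ solve $\E\min\{K_Y,\nu\}=1+\epsilon^2$. Otherwise let $\nu=\infty$. The \emph{water-filling utility} is
\begin{align}\label{psi}
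\Psi(\epsilon)=H(Y)+\E\log b^*_Y,\qquad b_y^*=\min\{1,\nu/K_y\}.
\end{align}
\end{definition}

\begin{remark}\label{rem:wf}
The vector $b^*$ maximizes $\E\log b_Y$ over all $b\in(0,1]^{\mathcal Y}$ with $\E[K_Yb_Y]\le1+\epsilon^2$. Indeed, $b^*_y$ maximizes $\log t-K_yt/\nu$ over $t\in(0,1]$, and the constraint is tight when $\nu<\infty$. The level $\nu$ is found by sorting the numbers $K_y$.
\end{remark}

\section{Privacy Mechanism Design}
We first bound $g(\epsilon)$ from both sides for an arbitrary source. We then show that the distance between the bounds is the best possible for efficient methods, up to a constant. Finally, we solve \eqref{problem} exactly for small leakage.

\subsection{Arbitrary sources and leakage levels}
\begin{proposition}\label{prop:conv}
For every $P_{XY}$ and $\epsilon>0$, we have $\bar g(\epsilon)\le\Psi(\epsilon)$.
\end{proposition}
\begin{proof}
The entries of $A$ are non-negative, so discarding the cross terms in \eqref{leak} gives $1+\Lambda(q)\ge\sum_yK_yq_y^2$. For a mechanism with $\E\Lambda(q^U)\le\epsilon^2$, put
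\[
b_y=\E[q^U_y\mid Y=y]=\frac1{p_y}\sum_uP_U(u)(q_y^u)^2\in(0,1].
\]
Then $\E[K_Yb_Y]\le1+\epsilon^2$. Jensen's inequality, applied conditionally on $Y$, gives $H(Y|U)=-\E\log q^U_Y\ge-\E\log b_Y$. The claim follows from Remark~\ref{rem:wf}.
\end{proof}

The proof suggests looking for posteriors in which each letter is either absent or has at least a prescribed mass. The next proposition achieves this for all but a few letters of each posterior, without violating \eqref{strong}.

\begin{proposition}\label{prop:round}
Let $m\ge1$ be an integer, let $\gamma=1+2/m$, and let $c\in(0,1]^{\mathcal Y}$ satisfy $\gamma\,\E[K_Yc_Y]\le\epsilon^2$. Call a letter $y$ \emph{light} for $q$ if $0<q_y<c_y$. There is a feasible mechanism with $|\mathcal U|\le|\mathcal Y|$ in which every posterior has at most $m+1$ light letters. It can be computed with a number of arithmetic operations polynomial in $|\mathcal X|$ and $|\mathcal Y|$.
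\end{proposition}
\begin{proof}
Define the potential
\begin{align}\label{pot}
V(q)=\|A(q-p)\|^2+\gamma\sum_yK_y\,q_y(c_y-q_y)^+ .
\end{align}
Then $V(p)\le\epsilon^2$, and $\Lambda(q)\le V(q)$ for every probability vector $q$. We claim that any $q$ with at least $m+2$ light letters is a convex combination of two probability vectors, each with fewer light letters and with potential at most $V(q)$.

Choose a set $S$ of $m+2$ light letters and fix the coordinates outside $S$. On the box $\prod_{y\in S}[0,c_y]$, the function $V$ is a quadratic polynomial. Let $\nabla_SV(q)$ be its gradient at $q$. The vectors $d$ supported on $S$ with
\[
\sum_yd_y=0,\qquad \nabla_SV(q)\cdot d=0
\]
form a space of dimension at least $m$. Take $d^1,\dots,d^m$ in this space, orthonormal for the inner product $\sum_yK_yd_yd'_y$. The columns of $A[\sqrt K^{-1}]$ indexed by $S$ are $m+2$ unit vectors. Bessel's inequality, applied to each row of this submatrix, gives $\sum_i\|Ad^i\|^2\le m+2$. Hence one of these vectors, say $d$, satisfies
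\[
\|Ad\|^2\le\gamma=\gamma\sum_yK_yd_y^2 .
\]
The set of $t$ for which $q+td$ stays in the box is a compact interval with $0$ in its interior. On this interval, $q+td$ is a probability vector and
\[
V(q+td)=V(q)+t^2\Big(\|Ad\|^2-\gamma\sum_yK_yd_y^2\Big)\le V(q).
\]
At each endpoint some letter of $S$ ceases to be light, and no letter outside $S$ has changed. This proves the claim.

Start from the single posterior $p$ and proceed in rounds. In each round, split every posterior that has at least $m+2$ light letters. Then use Carath\'eodory's theorem to write $p$ as a convex combination of at most $|\mathcal Y|$ of the current posteriors. After at most $|\mathcal Y|$ rounds nothing remains to be split, and every posterior satisfies $\Lambda\le V\le\epsilon^2$. Each round needs only Gaussian elimination and Gram--Schmidt orthogonalization. Normalization can be omitted, since the inequality $\|Ad\|^2\le\gamma\sum_yK_yd_y^2$ is homogeneous in $d$.
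\end{proof}

\begin{proposition}\label{prop:ach}
Let $b\in(0,1]^{\mathcal Y}$ satisfy $\E[K_Yb_Y]\le\epsilon^2$, and let $\beta=\max_yb_y$. Then
\begin{align}
g(\epsilon)\ge H(Y)+\E\log b_Y-\min\{5/4,\,2\sqrt\beta\}.
\end{align}
\end{proposition}
\begin{proof}
Apply Proposition~\ref{prop:round} with $c=b/\gamma$. For each posterior $q$,
\[
H(q)=-\sum_yq_y\log c_y+\sum_{y:\,q_y>0}q_y\log\frac{c_y}{q_y}.
\]
Only light letters contribute positive terms to the last sum, and each contributes at most $c_y/e\le\beta/(\gamma e)$. Averaging over $U$ yields
\[
H(Y|U)\le-\E\log b_Y+\log\Big(1+\frac2m\Big)+\frac{m(m+1)}{m+2}\cdot\frac\beta e .
\]
For $m=2$, the last two terms add up to at most $\log2+3/(2e)<5/4$. For $m=\lceil2/\sqrt\beta\,\rceil\ge2$, the first of them is at most $\sqrt\beta$. So is the second, because $m(m+1)/(m+2)\le m-\frac12\le2/\sqrt\beta+\frac12$ and $5/2<e$.
\end{proof}

We can now state the main result.

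\begin{theorem}\label{th:all}
For every $P_{XY}$ and every $\epsilon>0$,
\begin{align}\label{main}
\Psi(\epsilon)-\log(1+\epsilon^{-2})-\min\{5/4,\,2\epsilon\}\ \le\ g(\epsilon)\ \le\ \bar g(\epsilon)\ \le\ \Psi(\epsilon).
\end{align}
A feasible mechanism with $|\mathcal U|\le|\mathcal Y|$ whose utility is at least the lower bound can be computed with polynomially many arithmetic operations.
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop:conv}. For the lower bound, use Proposition~\ref{prop:ach} with $b=b^*/(1+\epsilon^{-2})$, for which $\E[K_Yb_Y]\le\epsilon^2$ and $\beta\le\epsilon^2$.
\end{proof}

\begin{corollary}
For $\epsilon\ge1$, the quantities $g(\epsilon)$, $\bar g(\epsilon)$ and $\Psi(\epsilon)$ differ by less than two nats for every source. In this range, protecting every output letter therefore costs less than two nats more than protecting the average.
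\end{corollary}

\subsection{Optimality of the gap}
Since $\Psi$ uses only the column norms of $A$, one might expect a better estimate from the singular vectors of $A$ or from a larger convex program. The next theorem excludes this in the worst case, even under the assumptions of \cite{source}.

\begin{theorem}\label{th:hard}
There is an absolute constant $c_0$ with the following property. Fix a rational $\epsilon>0$ with $\log(1+\epsilon^{-2})>c_0$. Given a rational $P_{XY}$ whose leakage matrix is square and invertible, it is NP-hard to output an interval of length at most $\log(1+\epsilon^{-2})-c_0$ that contains $g(\epsilon)$.
\end{theorem}
\begin{proof}
See Appendix~B, which uses the lemma of Appendix~A.
\end{proof}

The value $\Psi(\epsilon)$ can be evaluated to any precision in polynomial time, so the two theorems match.

\begin{corollary}
Unless $\mathrm P=\mathrm{NP}$, the smallest worst-case gap between polynomial-time computable upper and lower bounds on $g(\epsilon)$ is $\log(1+\epsilon^{-2})+O(1)$, where the $O(1)$ term is bounded uniformly in $\epsilon$.
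\end{corollary}

\subsection{Exact solution for small leakage}
The bounds \eqref{main} are additive, so they say little when $g(\epsilon)$ is close to zero. We now turn to this regime, which is that of \eqref{old}. In this subsection $P_{X|Y}$ is square and invertible, and $|\mathcal Y|\ge2$.

Following \cite{source}, we parametrize posteriors by the space $\mathcal L=\{L\in\mathbb R^{\mathcal X}:L\perp\sqrt{P_X}\}$. For $L\in\mathcal L$, let $Z_L(y)=(A^{-1}L)_y/p_y$, viewed as a random variable under $P_Y$. Then $\E Z_L=0$ and $\E Z_L^2=\|WL\|^2$. By \eqref{leak}, the posteriors allowed by \eqref{strong} are the non-negative vectors of the form
\begin{align}\label{param}
q_y=p_y\big(1+\epsilon Z_L(y)\big),\qquad L\in\mathcal L,\ \|L\|\le1 .
\end{align}
Let $\sigma_1\ge\sigma_2$ be the two largest singular values of the restriction of $W$ to $\mathcal L$, with $\sigma_2=0$ if $|\mathcal Y|=2$. Let $L^*$ be a unit right singular vector for $\sigma_1$. By \cite[Th.~1]{source}, $\sigma_1=\sigma_{\max}(W)$. Define
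\[
\Gamma=1-\frac{\sigma_2^2}{\sigma_1^2},\qquad
\mu=\max_{y}\ \max_{L\in\mathcal L,\,\|L\|\le1}|Z_L(y)|\le\frac{\sigma_1}{\sqrt{\min_yp_y}},
\]
and
\[
\psi(z)=\frac{(1+z)\log(1+z)+(1-z)\log(1-z)}2=\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)} .
\]

\begin{theorem}\label{th:exact}
Suppose that $\Gamma>0$ and $0<\epsilon\le\Gamma/(6\mu)$. Then
\begin{align}\label{exact}
g(\epsilon)=\max_{L\in\mathcal L,\ \|L\|=1}\E\,\psi(\epsilon Z_L),
\end{align}
and the maximizer $L_\epsilon$ is unique up to sign. After merging outputs with equal posteriors, the only optimal mechanism is the uniform binary one,
\begin{align}\label{binary}
P_{U|Y}(\pm1|y)=\tfrac12\big(1\pm\epsilon Z_{L_\epsilon}(y)\big).
\end{align}
Let $L^{(0)}=L^*$, and let $L^{(j+1)}$ be the normalized gradient in $\mathcal L$ of $L\mapsto\E\psi(\epsilon Z_L)$ at $L^{(j)}$. For the appropriate sign of $L_\epsilon$,
\begin{align}\label{errors}
\|L^{(j)}-L_\epsilon\|\le\frac{2\mu^2\epsilon^2}{\Gamma}\Big(1-\frac\Gamma2\Big)^j,\qquad
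0\le g(\epsilon)-\E\psi(\epsilon Z_{L^*})\le\frac{\sigma_1^2\mu^4}{4\Gamma}\,\epsilon^6 .
\end{align}
\end{theorem}
\begin{proof}
See Appendix~C.
\end{proof}

The quantity $\E\psi(\epsilon Z_{L^*})$ is the utility of the mechanism of \cite{source}. Expanding $\psi$ gives the following refinement of \eqref{old}.

\begin{corollary}\label{cor:exp}
If $\Gamma>0$, the mechanism of \cite{source} is optimal up to $O(\epsilon^6)$, and
\[
g(\epsilon)=\tfrac12\sigma_1^2\epsilon^2+\tfrac1{12}\E[Z_{L^*}^4]\,\epsilon^4+O(\epsilon^6).
\]
\end{corollary}

\section{Geometric Interpretation and Discussions}\label{sec:disc}
The admissible posteriors form the intersection of the probability simplex with a possibly degenerate ellipsoid centered at $p$. In Theorem~\ref{th:exact} the ellipsoid lies well inside the simplex. The optimal posteriors are two antipodal points near the ends of its longest axis. For fixed $\epsilon$ and large alphabets, the ellipsoid can reach far outside the simplex, and the length of its longest axis no longer determines the utility. The useful posteriors then lie on low-dimensional faces. Proposition~\ref{prop:round} moves from $p$ towards these faces, and the second term in \eqref{pot} reserves the leakage that the remaining moves may need.

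The first example shows that the upper bound in \eqref{main} can hold with equality, and that the term $\log(1+\epsilon^{-2})$ is needed in the lower bound. It uses no complexity assumption.

\begin{example}
Let $Y$ be uniform on $N$ letters. Let $X=Y$ with probability $\alpha$, and let $X$ be an erasure otherwise. Then $\Lambda(q)=\alpha\chi^2(q\|p)$ and $K_y=1+\alpha(N-1)$. Since $D(q\|p)\le\log(1+\chi^2(q\|p))$, we have, for large $N$,
\[
g(\epsilon)\le\log\Big(1+\frac{\epsilon^2}\alpha\Big),\qquad\Psi(\epsilon)=\log\frac{N(1+\epsilon^2)}{1+\alpha(N-1)} .
\]
If $1+\epsilon^2/\alpha$ is an integer dividing $N$, the bound on $g$ is attained by splitting $\mathcal Y$ into that many equal blocks and disclosing the block of $Y$. For such parameters, $g=\Psi$ when $\alpha=1$. On the other hand, $\Psi-g\to\log(1+\epsilon^{-2})$ when first $N\to\infty$ and then $\alpha\to0$.
\end{example}

The second example compares our results with \eqref{old} for a record of moderate length.

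\begin{example}
Let $Y$ consist of $100$ uniform bits, and let $X$ be obtained by flipping each bit independently with probability $1/4$. The leakage matrix is invertible, so nothing can be disclosed under perfect privacy. The singular vectors are the parity functions, and a parity of $j$ bits has singular value $2^j$. Thus $\sigma_1=2^{100}$, $\Gamma=3/4$ and $\mu^2=5^{100}-1$.

The approximation in \cite[Cor.~1]{source} is stated for $\epsilon<2^{-150}$. Theorem~\ref{th:exact} applies on the larger range $\epsilon\le5^{-50}/8$. Since $|Z_{L^*}|$ is constant, $L^*$ is a fixed point of the iteration, and $g(\epsilon)=\psi(2^{100}\epsilon)$ on this range.

At $\epsilon=1$, the leading term of \eqref{old} equals $2^{199}$, while a binary output discloses at most $\log2$ nats. Here $K_y=(5/4)^{100}$, and Propositions~\ref{prop:conv} and~\ref{prop:ach}, the latter with $b_y=1/K_y$, give
\[
47.0\le g(1)\le47.7 .
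\]
For comparison, the elementary upper bound $H(Y|X)+\log(1+\epsilon^2)$ is about $56.9$.
\end{example}

The last example shows that the hypothesis $\Gamma>0$ cannot be removed from Theorem~\ref{th:exact}.

\begin{example}
Let $X=Y$ be uniform on three letters, so that $\Gamma=0$. Let $U$ be uniform on the same letters, with
\[
q^u_y=\tfrac13\Big(1+\tfrac{\epsilon}{\sqrt2}\big(1-3\cdot\mathbf 1\{y=u\}\big)\Big).
\]
For small $\epsilon$ this mechanism is feasible and has utility $\epsilon^2/2+\epsilon^3/(6\sqrt2)+O(\epsilon^4)$. The right side of \eqref{exact} is only $\epsilon^2/2+O(\epsilon^4)$.
\end{example}

\section{Extension to Memoryless Sources}\label{sec:ext}
Let $g_n(\epsilon)$ be the value of \eqref{problem} for $n$ independent copies of $(X,Y)$. The mechanism may process $Y^n$ jointly, and the criterion protects the whole sequence $X^n$. Put
\[
R=\E\log K_Y,\qquad C=H(Y)-R .
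\]
The rate $R$ is the average R\'enyi divergence of order two between $P_{X|Y=y}$ and $P_X$. It is the expression minimized over input distributions in the resolvability formula of \cite[Th.~2]{yutan}.

\begin{theorem}
If $\limsup_n\frac1n\log\epsilon_n^2<R$, then
\begin{align}\label{iid}
nC+\log\epsilon_n^2-o(1)\le g_n(\epsilon_n)\le nC+\log(1+\epsilon_n^2).
\end{align}
If also $\epsilon_n\to\infty$, then $g_n(\epsilon_n)=nC+\log\epsilon_n^2+o(1)$. Moreover, for any sequence with $\frac1n\log\epsilon_n^2\to\theta\in[0,\infty)$,
\[
\lim_{n\to\infty}\frac1ng_n(\epsilon_n)=\min\{H(Y),\,C+\theta\}.
\]
\end{theorem}
\begin{proof}
We have $K_{y^n}=\prod_iK_{y_i}$. By Jensen's inequality, $\E\log(K_{Y^n}b^*_{Y^n})\le\log(1+\epsilon_n^2)$. Hence Proposition~\ref{prop:conv} gives the upper bound in \eqref{iid} for every $\epsilon_n$. Proposition~\ref{prop:ach} with $b_{y^n}=\min\{\epsilon_n^2/K_{y^n},1/n\}$ gives
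\[
g_n(\epsilon_n)\ge nC+\log\epsilon_n^2-\E\Big(\log(n\epsilon_n^2)-\sum_{i=1}^n\log K_{Y_i}\Big)^+-\frac2{\sqrt n}.
\]
Under the first hypothesis, the random variable in the expectation is $O(n)$. By Hoeffding's inequality it is non-zero with exponentially small probability. This proves \eqref{iid} and the statement after it. If $\frac1n\log\epsilon_n^2\to\theta$, the law of large numbers shows that the expectation is $n(\theta-R)^++o(n)$. Together with the upper bound and $g_n\le nH(Y)$, this gives the limit.
\end{proof}

\begin{remark}
We have $p_yK_y=\sum_xP_{X|Y}(x|y)P_{Y|X}(y|x)\le1$, with equality for all $y$ only if $Y$ is a function of $X$. In every other case $C>0$, so the utility grows linearly in $n$ for every fixed $\epsilon>0$.
\end{remark}

\section{Conclusion}\label{sec:con}
Under the strong $\chi^2$-privacy criterion, reverse water-filling on the column norms of the normalized leakage matrix gives the optimal utility of every finite source within $\log(1+\epsilon^{-2})+5/4$ nats. Unless $\mathrm P=\mathrm{NP}$, an efficient method can reduce this worst-case gap by at most a constant. For an invertible leakage matrix with a simple largest singular value, the small-leakage optimum is attained exactly by a binary mechanism, which a power iteration computes. We have not determined the best additive constant in Theorem~\ref{th:all}, or the exact small-leakage optimum when the largest singular value is repeated.

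\section*{Appendix A}
The following lemma says that a sum of independent variables with a small negative part can have a large variance only through large positive values of its terms. In Appendices~A and~B, all constants hidden in $O(\cdot)$ are absolute.

\begin{lemma}\label{lem}
Let $\xi_1,\dots,\xi_\ell$ be independent, finitely valued and of mean zero. Let $S=\sum_i\xi_i$, and suppose that $\E(S^-)^2\le r^2$ with $r>0$. Then $\sum_i\E\big[(\min\{\xi_i,4r\})^2\big]=O(r^2)$.
\end{lemma}
\begin{proof}
We use $(\min\{\xi,4r\})^2\le\min\{\xi^2,16r^2\}+\xi^2\mathbf 1\{\xi<-4r\}$ and bound the two resulting sums.

Let $Q=\sum_i\min\{\xi_i^2,16r^2\}$ and $M=\E Q$. The Marcinkiewicz--Zygmund inequality \cite[Sec.~10.3]{chow} states that $\E(\sum_i\xi_i^2)^{1/2}=O(\E|S|)$ for independent variables of mean zero. Since $\E|S|=2\E S^-\le2r$, we get $\E\sqrt Q=O(r)$. Independence gives $\E Q^2\le M^2+16r^2M$. By H\"older's inequality,
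\[
M^3\le(\E\sqrt Q)^2\,\E Q^2\le O(r^2)(M^2+16r^2M),
\]
and hence $M=O(r^2)$.

For the second sum, let $S_i=\xi_1+\dots+\xi_i$. By Jensen's inequality, $\E S_i^+=\E S_i^-\le\E S^-\le r$, so $\Pr(S_i\le2r)\ge1/2$. Let $\varphi(s)=(s^-)^2$ and $B(s,\xi)=\varphi(s+\xi)-\varphi(s)-\varphi'(s)\xi$. By convexity, $B\ge0$. If $\xi<-4r$, then $B(s,\xi)=\xi^2$ for $s\le0$, and $B(s,\xi)=(s+\xi)^2\ge\xi^2/4$ for $0<s\le2r$. Therefore
\[
r^2\ge\E\varphi(S)=\sum_i\E B(S_{i-1},\xi_i)\ge\frac18\sum_i\E\big[\xi_i^2\mathbf 1\{\xi_i<-4r\}\big].\qedhere
\]
\end{proof}

\section*{Appendix B}
We prove Theorem~\ref{th:hard}. A \emph{2-to-1 game} consists of a bipartite multigraph, a rational probability distribution on its edges, and a map $\pi_e:\{1,\dots,\ell_1\}\to\{1,\dots,\ell_2\}$ for each edge $e=(v,w)$. Every fiber of $\pi_e$ has at most two elements. A labeling $\lambda$ gives each left vertex one of $\ell_1$ labels and each right vertex one of $\ell_2$ labels. It satisfies $e$ if $\pi_e(\lambda(v))=\lambda(w)$. The value of the game is the largest probability of the set of edges satisfied by one labeling. We use the following result.

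\medskip\noindent
\textbf{2-to-1 Games Theorem} \cite{dkkms,kms}. \emph{For every $\delta\in(0,1/2)$ there are $\ell_1,\ell_2$ such that it is NP-hard to distinguish 2-to-1 games of value at least $1-\delta$ from those of value at most $\delta$.}
\medskip

The reduction follows the long code method \cite{hastad}. Restricting to functions of degree one is an idea from \cite{grsw}, and the vertex test below is the diamond test of \cite{dinur,westover}. The part specific to our problem is the conversion of the tests into a leakage matrix, which gives \eqref{identity}, together with the bound on $D(q\|p)$.

Let $k=\lfloor\epsilon^{-2}\rfloor$. We will take $c_0\ge2$, so $k\ge2$ and $1/(2k)\le\epsilon^2\le1/k$. Apply the theorem with $\delta=k^{-13}$, and delete edges of probability zero and isolated vertices.

\emph{1) The source.} The letters of $Y$ are the pairs $y=(t,a)$, where $t$ is a vertex and $a$ is a string over $\mathbb Z_k$ indexed by the labels of $t$. For $c\in\mathbb Z_k$, the letter $y+c$ is obtained by adding $c$ to every coordinate of $a$. A \emph{test} draws an edge $e=(v,w)$ and produces four letters in one of two equally likely ways.
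\begin{itemize}
\item \emph{Vertex test.} Choose $t\in\{v,w\}$, two strings $a,a'$ for $t$, and a set $S$ of labels of $t$, all uniformly at random. Put $y_1=(t,a)$ and $y_2=(t,a')$. Obtain $y_3,y_4$ from $y_1,y_2$ by exchanging their coordinates in $S$.
\item \emph{Edge test.} Choose $a,a'\in\mathbb Z_k^{\ell_2}$ uniformly and independently. Define $a\star a'\in\mathbb Z_k^{\ell_1}$ as follows: its $i$th coordinate is $a_{\pi_e(i)}$ if $i$ is the smallest element of its fiber, and $a'_{\pi_e(i)}$ otherwise. Put $y_1=(v,a\star a')$, $y_2=(v,a'\star a)$, $y_3=(w,a)$ and $y_4=(w,a')$.
\end{itemize}
Given the edge, the kind of test and the vertex, each of the four strings is uniformly distributed. The law of the quadruple is invariant under a common shift by $c$.

Let $\omega$ record all the choices in the test. Let $s\in\{\pm1\}^{\mathbb Z_k}$ be uniform and independent of $\omega$, and set $X=(\omega,s)$. Given $X$, form a list of $2k$ letters: for each $c\in\mathbb Z_k$, include $y_1+c$ and $y_2+c$ if $s_c=1$, and include $y_3+c$ and $y_4+c$ otherwise. Let $Y$ be a uniform entry of this list. Given $e$, the letter $Y$ then consists of a uniform endpoint $T$ of $e$ and a uniform string. For fixed $\epsilon$, the construction takes polynomial time.

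Let $q$ be a probability vector on $\mathcal Y$ and $f(y)=q_y/p_y$. Bayes' rule gives $\Lambda(q)=\operatorname{Var}(\E[f(Y)|X])$. With
\[
\Delta_c=f(y_1+c)+f(y_2+c)-f(y_3+c)-f(y_4+c),
\]
we have $\E[f(Y)|X]=\E[f(Y)|\omega]+\frac1{4k}\sum_cs_c\Delta_c$. Independence of the signs and shift invariance yield
\begin{align}\label{identity}
\Lambda(q)=\operatorname{Var}\big(\E[f(Y)|\omega]\big)+\frac{\E\Delta_0^2}{16k}.
\end{align}

\emph{2) Games of value at least $1-\delta$.} Take an optimal labeling $\lambda$, and disclose $U=a_{\lambda(t)}$ when $Y=(t,a)$. Then $I(U;Y)=\log k$. The posterior of $u$ has density $f(t,a)=k\mathbf 1\{a_{\lambda(t)}=u\}$. Its average over the shifts of any letter is $1$, so the first term of \eqref{identity} vanishes. Furthermore, $\Delta_0=0$ in every vertex test and in every edge test on a satisfied edge, and $|\Delta_0|\le2k$ always. Thus every output has leakage at most $k\delta/8\le1/(4k)$.

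\emph{3) Games of value at most $\delta$.} We show that there is an absolute constant $c_1\ge0$ such that
\begin{align}\label{sound}
\Lambda(q)\le2/k\quad\Longrightarrow\quad D(q\|p)\le c_1 .
\end{align}
Assume $\Lambda(q)\le2/k$. Then $\E\Delta_0^2\le32$ by \eqref{identity}, and $\E\big[(\E[f(Y)|X])^2\big]\le2$. Since $f\ge0$ and the list has $2k$ entries, $\E[f(Y)^2|X]\le2k(\E[f(Y)|X])^2$. Hence
\begin{align}\label{second}
\E f(Y)^2\le4k .
\end{align}
In the rest of this step, norms are $L^2$ norms under the uniform distribution. Expanding $f_t=f(t,\cdot)$ in characters gives the orthogonal decomposition
\[
f_t(a)=m_t+\sum_i\xi_{t,i}(a_i)+h_t(a).
\]
Here $m_t$ is the mean, each $\xi_{t,i}$ has mean zero, and $h_t$ collects the characters that depend on at least two coordinates. Let $r_t=1+m_t+\|h_t\|$.

We first use the vertex test. Given that it is performed at $t$, the mean of $f(Y)$ is $m_t$. By Jensen's inequality, $\E m_T^2\le4$. Now fix $t$ and $S$, and factor a character as $\zeta=\zeta_1\zeta_2$ according to the coordinates inside and outside $S$. Its contribution to $\Delta_0$ is its Fourier coefficient times
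\[
(\zeta_1(a)-\zeta_1(a'))(\zeta_2(a)-\zeta_2(a')).
\]
This vanishes if either factor of $\zeta$ is trivial. Otherwise it is a signed sum of four distinct characters of $(a,a')$, each of which restricts to $\zeta$ on the diagonal $a=a'$. Contributions of different $\zeta$ are therefore orthogonal. A character occurring in $h_t$ has two non-trivial factors with probability at least $1/2$ over $S$. So the mean of $\Delta_0^2$ in a vertex test at $t$ is at least $2\|h_t\|^2$. We conclude that
\begin{align}\label{rbound}
\E r_T^2=O(1).
\end{align}

Next we use the edge test. For $e=(v,w)$, define functions on $\mathbb Z_k$ and a number $d_e\ge0$ by
\[
D_j=\sum_{i\in\pi_e^{-1}(j)}\xi_{v,i}-\xi_{w,j},\qquad d_e^2=\sum_j\|D_j\|^2 .
\]
In an edge test, $\Delta_0$ equals $2(m_v-m_w)+\sum_j(D_j(a_j)+D_j(a'_j))$ plus a remainder of norm at most $2\|h_v\|+2\|h_w\|$. The explicit part has norm at least $\sqrt2\,d_e$. The triangle inequality and \eqref{rbound} give
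\begin{align}\label{dbound}
\E d_e^2=O(1).
\end{align}

We now use non-negativity. Since $f_t\ge0$, we have $\|(\sum_i\xi_{t,i})^-\|\le r_t$. Write $\xi_{t,i}=\alpha_{t,i}+\beta_{t,i}$, where $\alpha_{t,i}=(\xi_{t,i}-4r_t)^+$ and $\beta_{t,i}=\min\{\xi_{t,i},4r_t\}$. Lemma~\ref{lem} gives
\begin{align}\label{betabound}
\sum_i\|\beta_{t,i}\|^2=O(r_t^2).
\end{align}
Let $\mathcal N_t$ be the set of labels $i$ for which $\alpha_{t,i}$ is not identically zero. Call $e=(v,w)$ \emph{matched} if $\pi_e(\mathcal N_v)\cap\mathcal N_w\ne\emptyset$.

Matched edges are rare. If $i\in\mathcal N_t$, then $\xi_{t,i}>4$ at some point of $\mathbb Z_k$, so $\|\xi_{t,i}\|^2\ge16/k$. Thus $|\mathcal N_t|\le k\|f_t\|^2/16$, and \eqref{second} gives $\E(|\mathcal N_v|+|\mathcal N_w|)\le k^2$. Hence the edges with $|\mathcal N_v|+|\mathcal N_w|>k^5$ have probability at most $k^{-3}$. Label each vertex $t$ independently by a uniform element of $\mathcal N_t$, or arbitrarily if this set is empty. Every other matched edge is then satisfied with probability at least $k^{-10}$. Since the value of the game is at most $\delta$,
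\begin{align}\label{rare}
\Pr(e\text{ is matched})\le k^{-3}+k^{10}\delta=2k^{-3}.
\end{align}

Suppose that $e$ is not matched. For each $j$, at least one of the functions $\sum_{i\in\pi_e^{-1}(j)}\alpha_{v,i}$ and $\alpha_{w,j}$ is zero. As all the functions $\alpha_{t,i}$ are non-negative,
\begin{align*}
\sum_i\|\alpha_{v,i}\|^2+\sum_j\|\alpha_{w,j}\|^2
&\le\sum_j\Big\|\sum_{i\in\pi_e^{-1}(j)}\alpha_{v,i}-\alpha_{w,j}\Big\|^2
=\sum_j\Big\|D_j-\sum_{i\in\pi_e^{-1}(j)}\beta_{v,i}+\beta_{w,j}\Big\|^2\\
&\le4\Big(d_e^2+\sum_i\|\beta_{v,i}\|^2+\sum_j\|\beta_{w,j}\|^2\Big).
\end{align*}
The last step uses that fibers have at most two elements. With \eqref{betabound}, it follows that $\|f_v\|^2+\|f_w\|^2=O(d_e^2+r_v^2+r_w^2)$ on every edge that is not matched.

Finally, use $f\log f\le f^2$ on these edges and $f\log f\le f^{3/2}$ on matched edges. By H\"older's inequality, \eqref{second} and \eqref{rare},
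\[
D(q\|p)=\E[f(Y)\log f(Y)]\le O\big(\E[d_e^2+r_v^2+r_w^2]\big)+(2k^{-3})^{1/4}(4k)^{3/4}.
\]
The right side is $O(1)$ by \eqref{rbound} and \eqref{dbound}. This proves \eqref{sound}.

\emph{4) Making the leakage matrix square and invertible.} Let $S_1$ and $S_2$ be uniform on $\mathcal Y$ and $\mathcal X$, respectively, independent of each other and of $(X,Y)$. The variables $\tilde X=(X,S_1)$ and $\tilde Y=(Y,S_2)$ both have $N=|\mathcal X||\mathcal Y|$ letters. A posterior $\tilde q$ with $Y$-marginal $q$ has leakage $\Lambda(q)$, and $D(\tilde q\|P_{\tilde Y})\le D(q\|p)+\log|\mathcal X|$. In step~2, disclosing $(U,S_2)$ gives utility $\log k+\log|\mathcal X|$ with unchanged leakage.

Let $P=P_{\tilde X|\tilde Y}$, and let $\tau$ be the smallest probability of a letter of $\tilde X$. Keep $P_{\tilde Y}$ fixed and replace $P$ by $(1-\eta)P+\eta I$, where $0<\eta\le\tau^2/(24kN)$. The determinant is a polynomial in $\eta$ of degree at most $N$ that equals $1$ at $\eta=1$. So one of any $N+1$ distinct rational choices of $\eta$ gives an invertible matrix, and we can find it in polynomial time. In each of the $N$ terms $(P\tilde q)_x^2/(PP_{\tilde Y})_x$ of \eqref{leak}, the numerator changes by at most $2\eta$ and the denominator by at most $\eta\le\tau/2$. Each term thus changes by at most $6\eta/\tau^2$, and the leakage of every posterior changes by at most $1/(4k)$.

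For the final source, the mechanism from step~2 has leakage at most $1/(2k)\le\epsilon^2$. Conversely, every posterior with leakage at most $\epsilon^2$ had leakage at most $2/k$ before the perturbation. Hence $g(\epsilon)-\log|\mathcal X|$ is at least $\log k$ for games of value at least $1-\delta$, and at most $c_1$ for games of value at most $\delta$. Put $c_0=c_1+2$. Since $1+\epsilon^{-2}\le2k$, we have $\log(1+\epsilon^{-2})-c_0<\log k-c_1-1$. An interval of this length containing $g(\epsilon)$ therefore distinguishes the two cases. \hfill$\square$

\section*{Appendix C}
We prove Theorem~\ref{th:exact} by constructing a supporting hyperplane, in the manner of \cite{ww}. The iteration is a generalized power method of the kind studied in \cite{journee}.

Put $\rho=\epsilon\mu\le\Gamma/6$. For $L$ in the unit ball of $\mathcal L$ we have $|\epsilon Z_L|\le\rho<1$, so every such $L$ defines a posterior through \eqref{param}. Let $\phi(z)=(1+z)\log(1+z)-z$ and
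\[
F(L)=(\epsilon\sigma_1)^{-2}\,\E\phi(\epsilon Z_L).
\]
Then $g(\epsilon)/(\epsilon\sigma_1)^2$ is the supremum of $\E F(L_U)$ over finitely valued random vectors $L_U$ in the unit ball with $\E L_U=0$. Let $F_e$ and $F_o$ be the even and odd parts of $F$, so that $F_e(L)=(\epsilon\sigma_1)^{-2}\E\psi(\epsilon Z_L)$.

Let $B$ be the symmetric operator on $\mathcal L$ with $L^TBL=\|WL\|^2/\sigma_1^2$. Then $BL^*=L^*$ and
\begin{align}\label{Bbound}
L^*L^{*T}\preceq B\preceq(1-\Gamma)I+\Gamma L^*L^{*T}.
\end{align}
Since $\phi''(z)=1/(1+z)$, the function $F$ is strictly convex on the ball and $\nabla^2F\preceq B/(1-\rho)$ there.

\emph{1) The hyperplane.} Let $L_\epsilon$ maximize $F_e$ on the unit sphere, and put $\kappa=L_\epsilon^TBL_\epsilon$. The series for $\psi$ gives $z^2\le2\psi(z)\le z^2(1+z^2/2)$ for $|z|\le1$. Hence $\kappa(1+\rho^2/2)\ge2F_e(L_\epsilon)\ge2F_e(L^*)\ge1$, and so $\kappa\ge1-\rho^2/2$. Define
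\[
h=\nabla F_o(L_\epsilon)+\big(F_o(L_\epsilon)-L_\epsilon\cdot\nabla F_o(L_\epsilon)\big)L_\epsilon,\qquad G(L)=F(L)-h\cdot L .
\]
Let $L_0$ be either of $\pm L_\epsilon$. Then $h\cdot L_0=F_o(L_0)$, so $G(L_0)=F_e(L_\epsilon)$. The gradient $\nabla F_e(L_0)$ is parallel to $L_0$ by maximality, and $\nabla F_o$ is even. Therefore $\nabla G(L_0)=\lambda L_0$ for a scalar $\lambda$. With $z=\epsilon Z_{L_0}$,
\[
\lambda=L_0\cdot\nabla F(L_0)-F_o(L_0)=\frac{\E[z-\log(1+z)+\psi(z)]}{(\epsilon\sigma_1)^2}\ge\kappa\Big(1-\frac\rho3\Big),
\]
where we used $\log(1+z)\le z-z^2/2+z^3/3$ and $\psi(z)\ge z^2/2$. It follows that
\begin{align}\label{lam}
(1-\rho)\lambda+\kappa\ge\kappa\Big(2-\frac{4\rho}3\Big)\ge2-\frac{4\rho}3-\rho^2\ge2-\frac\Gamma4 .
\end{align}

\emph{2) Global optimality.} Let $L\ne\pm L_\epsilon$ be a unit vector, and choose the sign of $L_0$ so that $L\cdot L_0\ge0$. Write $L=L_0+td$ with $\|d\|=1$ and $0<t\le\sqrt2$. Then $d\cdot L_0=-t/2$. The largest eigenvalue of $dd^T+L_0L_0^T$ is $1+t/2$, so $(L^*\cdot d)^2+(L^*\cdot L_0)^2\le1+1/\sqrt2$. By \eqref{Bbound},
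\[
d^TBd+\kappa\le2-\Big(1-\frac1{\sqrt2}\Big)\Gamma<2-\frac\Gamma4 .
\]
Comparing with \eqref{lam} gives $d^TBd<(1-\rho)\lambda$. Taylor's theorem on the segment from $L_0$ to $L$ now yields
\[
G(L)-G(L_0)\le\frac{t^2}2\Big(\frac{d^TBd}{1-\rho}-\lambda\Big)<0 .
\]
By strict convexity, $G$ has no maximizer in the interior of the ball. Its only maximizers on the ball are therefore $\pm L_\epsilon$. If $\E L_U=0$, then $\E F(L_U)=\E G(L_U)\le F_e(L_\epsilon)$, with equality exactly when $L_U$ is uniform on $\{\pm L_\epsilon\}$. This proves \eqref{exact} and \eqref{binary}. Any other maximizer of $F_e$ on the sphere would give a second optimal mechanism, so $L_\epsilon$ is unique up to sign.

\emph{3) The error bounds.} Let $\Phi(L)=F_e(L)-\frac12L^TBL$. Since $\psi''(z)-1=z^2/(1-z^2)$ and $\nabla\Phi(0)=0$, on the unit ball we have
\[
\|\nabla^2\Phi(L)\|\le\frac{\rho^2\|L\|^2}{1-\rho^2}\le\frac\Gamma{35},\qquad\|\nabla\Phi(L)\|\le\frac{\rho^2}{3(1-\rho^2)}\le\frac{\rho^2}2 .
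\]
Choose the sign of $L_\epsilon$ so that $L_\epsilon\cdot L^*\ge0$, and let $t=\|L_\epsilon-L^*\|$. By \eqref{Bbound}, $1-\kappa\ge\Gamma(1-(L_\epsilon\cdot L^*)^2)\ge\Gamma t^2/2$. Hence
\[
0\le F_e(L_\epsilon)-F_e(L^*)\le-\frac{\Gamma t^2}4+\frac{\rho^2t}2\le\frac{\rho^4}{4\Gamma}.
\]
This gives the second bound in \eqref{errors}, and also $t\le2\rho^2/\Gamma\le\Gamma/18$.

It remains to analyze the iteration. Let $L,L'$ be unit vectors within distance $\Gamma/4$ of $L^*$, and let $d=L-L'$. Since $d\perp L+L'$, we have $|L^*\cdot d|\le\Gamma\|d\|/4$. Thus $\|Bd\|\le|L^*\cdot d|+(1-\Gamma)\|d\|\le(1-3\Gamma/4)\|d\|$. Moreover, $z\psi'(z)\ge z^2$ gives
\[
\|\nabla F_e(L)\|\ge L\cdot\nabla F_e(L)\ge L^TBL\ge(L\cdot L^*)^2\ge1-\Gamma/16,
\]
and likewise for $L'$. On this spherical cap, the map $L\mapsto\nabla F_e(L)/\|\nabla F_e(L)\|$ therefore has Lipschitz constant at most
\[
\frac{1-3\Gamma/4+\Gamma/35}{1-\Gamma/16}\le1-\frac\Gamma2 ,
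\]
and it fixes $L_\epsilon$. By induction, $\|L^{(j)}-L_\epsilon\|\le(1-\Gamma/2)^jt$, and the iterates stay within $2t\le\Gamma/9$ of $L^*$, inside the cap. This proves the first bound in \eqref{errors}. \hfill$\square$

\end{document}
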